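# Limits to viability kernel estimates for monotone age class harvest models

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Lara, Gajardo and Ramírez enclose the viability kernel of a monotone harvest model between sets computed with extreme efforts. For their age class fishery model, this bounds from below and from above the largest catch that a given stock can provide every year. We show that, in the worst case, neither bound can be improved efficiently unless P = PSPACE. We construct models with $A$ age classes, and stocks, for which the two bounds differ by a factor at least $8^A$, one of them is exact, and deciding which is PSPACE-hard. These models have one species, one effort, Beverton–Holt recruitment, constant natural mortality, nondecreasing weights and a dome-shaped exploitation pattern. Their weights and fishing mortalities vary over ranges exponential in a power of $A$. With no complexity assumption, we also show that describing the kernel within a factor $2^A$ may require $2^{A^{\kappa}}$ monotone operations, for some $\kappa>0$. By contrast, with constant recruitment and a nondecreasing exploitation pattern, the largest sustainable catch can be tested to any fixed relative accuracy in polynomial time.

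## 1 Introduction

We study harvested populations $N(t+1)=G(N(t),\lambda(t))$, where $N(t)$ is a vector of abundances at age and $\lambda(t)$ is a fishing effort, under the requirement that the yield $Y(N(t),\lambda(t))$ be at least $y$ every year. The initial states for which this can be achieved form a viability kernel (Aubin 1991). Kernels, and the associated sets of sustainable thresholds, can be approximated on grids when the state has few components (Saint-Pierre 1994; Gajardo et al. 2021). Stock assessment models, however, have tens of age classes.

Monotonicity offers a way around this difficulty. Building on De Lara et al. (2007), De Lara, Gajardo and Ramírez (2009) estimate the kernel by means of two uncontrolled dynamics. If $y^*(N)$ is the largest catch sustainable from the state $N$, their result reads
$$y^-(N)\le y^*(N)\le y^+(N).$$
Here $y^-(N)$ is the catch guaranteed by always fishing at full effort, and $y^+(N)$ is the catch that full effort would guarantee if it did not deplete the stock. These bounds may be far apart, and we ask how much of the gap a better method could remove. Our answer is that, in the worst case, no efficient method removes a fixed percentage from $y^+$ or adds one to $y^-$, unless P = PSPACE. This holds for the fishery model of that paper, under its hypotheses.

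Later work on monotone systems builds invariant sets from finite trajectories (Sadraddini and Belta 2016; Saoud and Arcak 2024), from staircase sets on grids (Sonmez et al. 2026) or from monotone neural networks (Alavi et al. 2026). On the negative side, many control problems are intractable for general classes of systems (Blondel and Tsitsiklis 2000), including the verification of control invariance for polytopes (Villanueva and Houska 2026). The closest result is that predicting the iterates of a monotone Boolean circuit is PSPACE-complete (see Goles et al. 2016). Such results allow arbitrary couplings between state variables. The fishery model does not: all cohorts go through the same ages, and they interact only through a scalar effort and a scalar recruitment. We know of no published complexity lower bound for its viability kernel.

Our contribution is to embed circuit iteration in this model so that the outcome is exactly $y^-$ or exactly $y^+$. The preparation of the circuits is standard and follows Goles et al. (2016). We then store a network in a single sequence with memory, in the spirit of neuronal recurrence equations (Cosnard et al. 1992), using integers with distinct triple sums (Bose and Chowla 1962). The unconditional bound rests on a theorem of Pudlák (1997). Mikulincer and Reichman (2022) used monotone circuit bounds in a similar way for neural networks.

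Sect. 2 presents the model and the estimates. Sect. 3 turns monotone Boolean dynamics into a recursion on the integers. Sect. 4 realizes this recursion in a fishery, derives the lower bounds, and treats nondecreasing exploitation patterns.

## 2 Viability issues and age class models

### 2.1 The dynamical model

We use the model of De Lara et al. (2009, Sect. 4) without plus group. The state is $N\in\mathbb R_+^A$ and the effort is $\lambda\in[0,1]$. The natural mortality $M>0$ is the same at all ages, and we put $p=e^{-M}$. The weights are $w_a>0$, the exploitation pattern is $F_a\ge0$, and all ages are mature, so that $SSB(N)=\sum_a w_aN_a$. The dynamics and the yield are
$$G_1(N,\lambda)=\varphi(SSB(N)),\qquad G_{a+1}(N,\lambda)=e^{-M-\lambda F_a}N_a\quad(1\le a<A),$$
$$Y(N,\lambda)=\sum_{a=1}^A w_a\,c(\lambda F_a)\,N_a,\qquad c(z)=\frac{z}{z+M}\bigl(1-e^{-z-M}\bigr).$$
The recruitment is
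$$\varphi(B)=\frac{B}{\alpha+B},\qquad 0\le\alpha\le\tfrac12,$$
where $\alpha=0$ means $\varphi\equiv1$. Every bounded Beverton–Holt relationship takes this form in suitable units of abundance and weight. Throughout, $M$ and $\alpha$ are arbitrary but fixed rational numbers in these ranges.

The Baranov function can be written
$$c(z)=p(1-e^{-z})+M\int_0^1e^{-Mr}(1-e^{-zr})\,dr .$$
It is therefore strictly increasing and concave, with $c(0)=0$, $c\le1$ and $c'\le1$. Moreover,
$$c(z)\ge pz/2\quad\text{and}\quad c'(z)\ge p/3\qquad\text{for }0\le z\le1.\tag{1}$$
The map $G$ is nondecreasing in $N$ and nonincreasing in $\lambda$, while $Y$ is nondecreasing in both.

### 2.2 The viability kernel and its estimates

Define
$$y^*(N)=\max_{\lambda(\cdot)}\ \inf_{t\ge t_0}Y(N(t),\lambda(t)),\qquad N(t_0)=N.$$
The maximum exists because the infimum is upper semicontinuous on the compact space of effort sequences. The viability kernel for the constraint $Y\ge y$ is $\mathbb V(y)=\{N\mid y^*(N)\ge y\}$.

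With $G^\flat=G(\cdot,0)$ and $G^\sharp=G(\cdot,1)$, put
$$y^-(N)=\inf_{t\ge0}Y\bigl((G^\sharp)^{(t)}(N),1\bigr),\qquad y^+(N)=\inf_{t\ge0}Y\bigl((G^\flat)^{(t)}(N),1\bigr).$$
Monotonicity gives $y^-\le y^*\le y^+$. For $y>0$, the sets $\{y^-\ge y\}$ and $\{y^+\ge y\}$ are exactly the lower and upper estimates of $\mathbb V(y)$ in De Lara et al. (2009, Proposition 1).

For $C\ge1$, we call a set $\mathbb S$ a *$C$-estimate* of $\mathbb V(y)$ if
$$C\,\mathbb V(y)\subset\mathbb S\subset C^{-1}\,\mathbb V(y).$$
Concavity of $\varphi$ gives $G(\theta N,\lambda)\ge\theta G(N,\lambda)$ for $0<\theta\le1$. By monotonicity, it follows that
$$y^*(\theta N)\ge\theta\,y^*(N),\qquad 0<\theta\le1.\tag{2}$$

### 2.3 Steady states and regular fisheries

Let $\ell_a(\lambda)=p^{a-1}e^{-\lambda(F_1+\dots+F_{a-1})}$ be the survival up to age $a$, and put
$$\mathrm{spr}(\lambda)=\sum_aw_a\ell_a(\lambda),\qquad \mathrm{ypr}(\lambda)=\sum_aw_ac(\lambda F_a)\ell_a(\lambda),\qquad Z(\lambda)=\max\Bigl\{0,1-\frac{\alpha}{\mathrm{spr}(\lambda)}\Bigr\}.$$
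The vector $\overline N_a(\lambda)=Z(\lambda)\ell_a(\lambda)$ is a steady state, with yield $\overline Y(\lambda)=Z(\lambda)\,\mathrm{ypr}(\lambda)$.

We call a fishery *regular* if $w_a$ is nondecreasing in $a$, if $F_a$ is first nondecreasing and then nonincreasing, and if
$$\varphi'\bigl(SSB(\overline N(0))\bigr)\max_aw_a+p<1.\tag{3}$$
The last condition is the contraction hypothesis of De Lara et al. (2009, Proposition 2). As inputs of an algorithm, $w$, $F$ and $N$ are rational vectors written in binary.

## 3 Monotone Boolean dynamics as recursions on the integers

A *monotone circuit* $\Phi:\{0,1\}^q\to\{0,1\}^q$ is made of binary AND and OR gates, without constants. In particular $\Phi(0)=0$. We say that $x$ *persists* if no iterate of $x$ under $\Phi$ is zero.

In the next statement, $S$ will be the set of abundant cohorts, and $E$ the set of years in which a small effort is enough.

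**Proposition 1.** *From $\Phi$ one can compute, in polynomial time, an integer $D\ge5$ bounded by a polynomial in the size of $\Phi$, and a set $L\subset\{3,\dots,D\}$, with the following property. To each $x$ with $x_1=1$ corresponds a set $S\subset3\mathbb Z\cap[2-D,\infty)$ such that, with $E=S+L$:*

1. *$0\in S$ and $E\subset[3,\infty)$. Each $s<0$ either never belongs to $S$, or belongs to $S$ exactly when a certain bit of $x$ equals 1. This correspondence is computable in polynomial time.*
2. *For $s\ge1$, one has $s\in S$ if and only if $\{s,s+1\}\subset E$.*
3. *If $x$ persists, every $t\ge3$ can be written $s+d$ with $s\in S$, $s\ge0$ and $3\le d\le D$. Otherwise $S$ is finite.*

*Proof.* First, we turn $\Phi$ into a network. By inserting gates $u\vee u$, arrange the circuit in levels $0,\dots,\Delta$, so that each gate reads the preceding level and the last level consists of the $q$ outputs. Identify level $\Delta$ with level $0$, and update all nodes simultaneously. Each node $j$ then follows a rule
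$$\xi_j(g+1)=\Bigl(\bigvee_{i\in I_0(j)}\xi_i(g)\Bigr)\wedge\Bigl(\bigvee_{i\in I_1(j)}\xi_i(g)\Bigr).\tag{4}$$
For an AND gate, $I_0(j)$ and $I_1(j)$ are singletons. For an OR gate, they are equal. Start with $x$ on level 0 and zeros elsewhere. After $g\Delta$ steps, level 0 holds $\Phi^{(g)}(x)$ and the other levels are zero. Since the zero state is absorbing, $x$ persists if and only if $\xi(g)\ne0$ for all $g$.

Next, replace each node $j$ by four copies $(j,r,b)$, with $r,b\in\{0,1\}$. Give them the initial value of $j$, and set
$$I_{r'}(j,r,b)=\{(i,r',1-b)\mid i\in I_{r'}(j)\}.$$
Each copy carries the value of $j$ at all times. In the new network,
$$j\notin I_0(j)\cup I_1(j),\qquad I_0(j)\cap I_1(j')=\emptyset\qquad\text{for all nodes }j,j'.\tag{5}$$
Number the nodes $0,\dots,n-1$, with node 0 a copy of the first input.

Let $K=3n^2$ and $\sigma_i=i+Ki^2+K^2i^3$. The sum of three indices and the sum of their squares are both less than $K$. Hence $\sigma_h+\sigma_i+\sigma_j$ determines the first three power sums of $h,i,j$. By Newton's identities, it determines the multiset $\{h,i,j\}$. Put $Q=3\sigma_{n-1}+1$, $D=5Q$, $s(g,i)=3(gQ-\sigma_i)$, and
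$$S=\{s(g,i)\mid g\ge0,\ \xi_i(g)=1\},$$
$$L=\{3(Q+\sigma_i-\sigma_j)+r\mid 0\le j<n,\ r\in\{0,1\},\ i\in I_r(j)\}.$$
Then $3gQ-Q<s(g,i)\le3gQ$ and $L\subset[2Q+1,4Q]$, which gives Statement 1.

If $x$ does not persist, $S$ is finite. If it persists, $S\cap[0,\infty)$ is infinite, contains 0, and its consecutive elements differ by less than $4Q$. The largest $s\in S$ with $s\le t-3$ then satisfies $t-s\le4Q+1\le D$. This gives Statement 3.

We come to Statement 2. If $s\in S$ and $s\ge1$, then $s=s(g+1,j)$ with $g\ge0$ and $\xi_j(g+1)=1$. For each $r\in\{0,1\}$, rule (4) provides $i\in I_r(j)$ with $\xi_i(g)=1$. Hence
$$s+r=s(g,i)+3(Q+\sigma_i-\sigma_j)+r\in E.$$
Conversely, let $s,s+1\in E$. The elements of $E$ are congruent to 0 or 1 modulo 3, so $s$ is a multiple of 3, and
$$s=s(g,h)+3(Q+\sigma_i-\sigma_j)=s(g',h')+3(Q+\sigma_{i'}-\sigma_{j'}),$$
where $\xi_h(g)=\xi_{h'}(g')=1$, $i\in I_0(j)$ and $i'\in I_1(j')$. It follows that
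$$(g-g')Q=(\sigma_h+\sigma_j+\sigma_{i'})-(\sigma_{h'}+\sigma_{j'}+\sigma_i).$$
The right side has absolute value less than $Q$. Thus $g=g'$, and $\{h,j,i'\}=\{h',j',i\}$ as multisets. By (5), $i$ differs from $j$ and from $i'$, so $i=h$. Likewise $i'=h'$, and then $j=j'$. Rule (4) gives $\xi_j(g+1)=1$, and $s=s(g+1,j)\in S$. ∎

**Remark 1.** We shall use the following standard source of monotone circuits (compare Goles et al. 2016, Lemma 3). Let $U(z)$ be a Boolean circuit that updates a word $z$. Let $\chi(\Gamma,z)$ be a Boolean circuit with one output, in which no path from a bit of $\Gamma$ meets a negation. Carry each wire that depends only on $z$ together with its complement, using De Morgan's laws, and take the AND of every output with $\chi$. This gives, in polynomial time, a monotone circuit with
$$\Phi(1,\Gamma,z,\neg z)=\begin{cases}(1,\Gamma,U(z),\neg U(z))&\text{if }\chi(\Gamma,z)=1,\\ 0&\text{otherwise.}\end{cases}$$
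The word $(1,\Gamma,z,\neg z)$ persists if and only if $\chi(\Gamma,U^{(g)}(z))=1$ for all $g\ge0$.

## 4 Application to fishery management

### 4.1 Fisheries for which one of the two estimates is exact

The following statement is our main result.

**Proposition 2.** *From a monotone circuit $\Phi$ one can compute, in polynomial time, a regular fishery with the following property. For each $x$ with $x_1=1$, there is a state $N[x]$, computable in polynomial time, such that*
$$0<y^-(N[x])\le1,\qquad y^+(N[x])\ge8^A,$$
*and*
$$y^*(N[x])=\begin{cases}y^+(N[x])&\text{if $x$ persists,}\\ y^-(N[x])&\text{otherwise.}\end{cases}$$
*Each coordinate of $N[x]$ is constant or is a nondecreasing function of one bit of $x$.*

The mechanism is as follows. A small effort lands the required catch when at least one abundant cohort is at a highly productive age, which performs an OR. A cohort stays abundant when the effort is small in both years that it spends at the top of the exploitation pattern, which performs an AND.

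*Proof.* Take $D$, $L$, $S$ and $E$ from Proposition 1, and fix a rational $\rho\in[p,1)$. Let $k=\max\{D+1,k_0\}$, where $k_0$ depends only on $M$ and $\rho$. Put
$$A=k+1+D\le2k,\qquad\eta=k^{-4},\qquad\delta=e^{-2Mk-5},\qquad\Theta=2^{k^2}.$$
The numerical inequalities below hold once $k_0$ is large. They use only that $\rho^k$ decays faster than any power of $k$, that $e^{O(k)}=o(\Theta)$, and that $\Theta^{O(k)}=o(e^{\Theta})$.

*Step 1: the fishery.* For $a\le k$, let $F_a=\eta$ and $w_a=1$. For $0\le d\le D$, we say that the age $a=k+1+d$ has *rank* $d$. At ranks 0 and 1, let $F_a=\Theta^5$ and $w_a=1$. At ranks $d\ge2$, let
$$F_a=\Theta^{-6d},\qquad w_a=\Theta^{6d}W_d,\qquad W_d=\begin{cases}\Theta^2&\text{if }d=2,\\ \Theta^9&\text{if }d\in L,\\ \Theta^3&\text{otherwise.}\end{cases}$$
The pattern $F$ has the required shape. The weights are nondecreasing and at most $\Theta^{7k}$. Since $\mathrm{spr}\ge w_1=1$, we have $Z=1-\alpha/\mathrm{spr}\ge\frac12$, and so $SSB(\overline N(0))\ge w_Ap^A/2$. As $\varphi'(B)\le1/(2B^2)$, the first term in (3) is at most $2/(w_Ap^{2A})\le2/(\Theta p^{4k})<1-p$. The fishery is thus regular.

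By (1) and $c(z)\le z$, an age $a$ of rank $d\ge2$ satisfies
$$\tfrac p2\,\lambda W_dN_a\le w_ac(\lambda F_a)N_a\le\lambda W_dN_a.\tag{6}$$

*Step 2: the initial state.* We start at $t_0=2$. *Cohort $s$* is the one that has rank $t-s$ in year $t$. Let $N_a[x]=\rho^{a-1}$ for $a\le k+1$. The ranks $d\ge1$ are initially occupied by the cohorts $s=2-d\le1$, to which we give the abundances
$$1\ \text{ if }s=0,\qquad\Theta^{-1}\ \text{ if }s\in S\setminus\{0\},\qquad\Theta^{-9}\ \text{ if }s\notin S.$$
By Statement 1 of Proposition 1, $N[x]$ depends on $x$ as claimed. All the data have $O(k^3)$ binary digits.

Consider any trajectory from $N[x]$. Since $SSB(N)\ge N_1$ and $\varphi(\frac12)\ge\frac12$, induction gives $N_a(t)\le1$ for all $a$, and
$$N_a(t)\le\rho^{a-1}\quad(a\le k+2),\qquad N_a(t)\ge\tfrac12(pe^{-\eta})^{a-1}\quad(a\le k+1).\tag{7}$$
Call a cohort $s\ge2$ *spared* if $\lambda(s),\lambda(s+1)\le\Theta^{-5}$. Its total fishing mortality is at most 1 before rank 0, at most 2 over ranks 0 and 1, and at most 1 afterwards. Therefore a spared cohort has abundance at least $\delta$ at every rank. Whatever the efforts, cohort 0 keeps an abundance at least $\delta$ up to rank $D$, and the cohorts $s<0$ of $S$ keep an abundance at least $\delta/\Theta$.

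*Step 3: the upper estimate.* Let $y_0=Y(N[x],1)$. Since $2\notin E$, no cohort of $S$ has its initial rank in $L$. Hence each age contributes at most $\Theta^2$ to $y_0$, and cohort 0 contributes at least $p\Theta^2/2$. Thus
$$8^A\le\tfrac p2\Theta^2\le y_0\le A\Theta^2\le\tfrac p2\delta\Theta^3.\tag{8}$$
Under zero effort, in every year $t\ge3$ some cohort of rank 3 or 4 has abundance at least $\delta$. This is cohort 0 if $t\le4$, and cohort $t-3$ otherwise. By (6) and (8), full effort in such a year would yield at least $y_0$. Therefore
$$y^+(N[x])=y_0.\tag{9}$$

*Step 4: the lower estimate.* We first note that every trajectory satisfies
$$\inf_tY(N(t),\lambda(t))\le\overline Y(u),\qquad u=\liminf_{t\to\infty}\lambda(t).\tag{10}$$
Indeed, let $R=\limsup N_1(t)$. Then $\limsup N_a(t)\le R\,\ell_a(u)$ for every $a$. Hence $R\le\varphi(R\,\mathrm{spr}(u))$, which gives $R\le Z(u)$. We obtain (10) along a sequence of years in which $\lambda(t)\to u$.

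Next, we show that $\overline Y$ is increasing on $[\Theta^{-4},1]$. On this interval, $\ell_a(\lambda)\le e^{-\Theta}$ for $a\ge k+2$. These ages contribute at most $\Theta^{O(k)}e^{-\Theta}\le p^k$ in absolute value to each of $\mathrm{spr}'$, $\mathrm{ypr}$ and $\mathrm{ypr}'$. Age $k+1$ contributes at most $p^k$ to $\mathrm{ypr}$, and at least $-k\eta p^k$ to $\mathrm{ypr}'$. Using $\ell_a'=-(a-1)\eta\,\ell_a$ for $a\le k+1$, and (1) for age 1, we get
$$|\mathrm{spr}'|\le k^2\eta+p^k\le2k^{-2},\qquad\mathrm{ypr}\le k\eta+2p^k\le2k^{-3},$$
$$\mathrm{ypr}'\ge\tfrac p3\eta-k^2\eta^2-2p^k\ge\tfrac p4k^{-4}.$$
Since $Z\ge\frac12$ and $|Z'|=\alpha|\mathrm{spr}'|/\mathrm{spr}^2\le k^{-2}$, this gives
$$\overline Y{}'\ge\tfrac p8k^{-4}-2k^{-5}>0.$$
We also have $p\eta/4\le\overline Y(1)\le1$.

Finally, $N[x]\ge\overline N(1)$, because $\overline N_a(1)\le p^{a-1}$ for all $a$ and $\overline N_a(1)\le e^{-\Theta}\le\Theta^{-9}$ for $a\ge k+2$. Monotonicity gives $y^-(N[x])\ge\overline Y(1)$, and (10) gives the reverse inequality. Hence
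$$y^-(N[x])=\overline Y(1)\in[p\eta/4,\,1].\tag{11}$$

*Step 5: the case where $x$ persists.* Take $\lambda(t)=\Theta^{-5}$ for $t\in E$, and $\lambda(t)=1$ otherwise. By Statement 2 of Proposition 1, every cohort $s>0$ of $S$ is spared. There are three kinds of years.

- In year 2 the effort is 1, and the yield is $y_0$.
- If $t\in E$, some cohort of $S$ has its rank in $L$, with abundance at least $\delta/\Theta$. By (6), the yield is at least $\frac p2\Theta^{-5}\Theta^9\delta/\Theta=\frac p2\delta\Theta^3$.
- If $t\ge3$ and $t\notin E$, Statement 3 provides a cohort $s\ge0$ of $S$ with rank in $[3,D]$. Its abundance is at least $\delta$, so the yield is again at least $\frac p2\delta\Theta^3$.

By (8) and (9), $y^*(N[x])\ge y_0=y^+(N[x])$, and equality follows.

*Step 6: the case where $x$ does not persist.* Take efforts that attain $y^*(N[x])$. By (11), they yield at least $p\eta/4$ every year. We prove by induction on $t\ge2$ that
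$$t\notin E\ \Longrightarrow\ \lambda(t)\ge\Theta^{-4}.\tag{12}$$
Let $t\notin E$, and consider the cohort $s=t-d$ of rank $d\ge2$.

- If $s\in S$, then $d\notin L$, so $W_d\le\Theta^3$.
- If $s\notin S$ and $s\le1$, its abundance has been at most $\Theta^{-9}$ from the start.
- If $s\notin S$ and $s\ge2$, then one of the years $s,s+1$ lies outside $E$, by Statement 2. That year precedes $t$, and the cohort then had rank 0 or 1. By the induction hypothesis, its abundance is now at most $e^{-\Theta}\le\Theta^{-9}$.

In each case, (6) shows that the cohort yields at most $\lambda(t)\Theta^3$. So does each age $a\le k$. By (7), ranks 0 and 1 together yield at most $2\rho^k$. Therefore
$$p\eta/4\le A\Theta^3\lambda(t)+2\rho^k,$$
whence $\lambda(t)\ge p\eta/(8A\Theta^3)\ge\Theta^{-4}$. This proves (12).

The set $E$ is finite, so $u=\liminf\lambda(t)\ge\Theta^{-4}$. By Step 4,
$$y^*(N[x])\le\overline Y(u)\le\overline Y(1)=y^-(N[x]),$$
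and equality follows. ∎

**Remark 2.** By (7), $SSB\ge\frac12$ along every trajectory from $N[x]$. Proposition 2 is thus unchanged if the acceptable set also includes a preservation constraint $SSB\ge B_{\lim}$ with $B_{\lim}\le\frac12$.

### 4.2 Lower bounds for viability kernel estimates

We first consider estimates computed by an algorithm.

**Corollary 1.** *Given a regular fishery and a state, it is PSPACE-hard to decide whether $y^*=y^+$ or $y^*=y^-$, even under the promise that one of the two holds and that $y^+\ge8^Ay^->0$. Moreover, let $\varepsilon\in(0,1)$ be fixed. Unless P = PSPACE, no polynomial-time algorithm performs any of the following tasks for all regular fisheries and states:*

1. *return an upper bound on $y^*$ that is at most $(1-\varepsilon)y^+$ whenever $y^*\le8^{-A}y^+$;*
2. *return a lower bound on $y^*$ that is at least $(1+\varepsilon)y^-$ whenever $y^*\ge8^Ay^-$;*
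3. *given $y$, decide membership in some $2^A$-estimate of $\mathbb V(y)$.*

*Proof.* Take a polynomial-space Turing machine and an input word. In Remark 1, let $z$ encode the configurations and let $\Gamma$ be empty. Let $U$ perform one step, leaving halting configurations fixed, and let $\chi$ vanish exactly on rejecting configurations. The word $x$ formed from the initial configuration persists if and only if the machine accepts. Proposition 2 gives the first assertion.

For these instances, (9) and (11) are closed formulas for $y^+$ and $y^-$. They can be evaluated to any fixed relative accuracy in polynomial time. An algorithm for task 1 returns at least $y^+$ if $x$ persists, and at most $(1-\varepsilon)y^+$ otherwise, so it decides acceptance. Task 2 is symmetric.

For task 3, take $y=3^A$ and apply (2). If $x$ persists, then $y^*(2^{-A}N[x])\ge4^A>y$. Otherwise $y^*(2^AN[x])\le2^A<y$. Hence every $2^A$-estimate $\mathbb S$ of $\mathbb V(3^A)$ satisfies
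$$N[x]\in\mathbb S\iff x\text{ persists}.\tag{13}$$
An algorithm for task 3 therefore decides acceptance as well. ∎

One might still hope that each kernel has a short approximate description by monotone indicators, even if that description is hard to find. A *monotone real circuit* computes a real function of its inputs with gates that are arbitrary nondecreasing functions of at most two real variables. Its size is the number of gates. This covers sums with nonnegative coefficients, products of nonnegative quantities, minima, maxima and recruitment functions.

For instance, simulating $r$ prescribed effort sequences over $T$ years, and combining the yields and biomasses by minima and maxima, takes $O(rTA)$ gates. A union of $r$ translated orthants takes $O(rA)$ gates. Neural networks with nonnegative weights and nondecreasing activations are also covered.

We use the following theorem of Pudlák (1997). Let the inputs be the edge indicators of a graph on $\nu$ vertices, and let $\omega=\lfloor\frac18(\nu/\log\nu)^{2/3}\rfloor$. A monotone real circuit that outputs 1 on the graphs containing a clique of size $\omega$, and 0 on the $(\omega-1)$-colourable graphs, has size $2^{\Omega((\nu/\log\nu)^{1/3})}$.

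**Corollary 2.** *There is $\kappa>0$ such that, for infinitely many $A$, some regular fishery with $A$ age classes has the following property. If $\Psi$ is a monotone real circuit and $\{N\in\mathbb R^A_+\mid\Psi(N)\ge0\}$ is a $2^A$-estimate of $\mathbb V(3^A)$, then $\Psi$ has size at least $2^{A^\kappa}$.*

*Proof.* In Remark 1, let $\Gamma$ list the edge indicators of a graph on $\nu$ vertices. Let $z$ consist of $\nu$ blocks of $\lceil\log_2\nu\rceil$ bits. Each block, read modulo $\omega-1$, is the colour of a vertex. Let $U$ increment $z$ cyclically, and let $\chi(\Gamma,z)$ be the OR, over all pairs of vertices, of "the pair is an edge and both ends have the same colour". Start from $z=0$. Then $x$ persists if and only if the graph is not $(\omega-1)$-colourable.

Proposition 2 gives one fishery for all graphs on $\nu$ vertices, with $\nu\le A\le\nu^{O(1)}$. The map from $\Gamma$ to $N[x]$ takes at most $A$ monotone gates, and the test $\Psi\ge0$ takes one more. By (13), the composed circuit satisfies the hypothesis of Pudlák's theorem. Thus $\Psi$ has size at least $2^{\Omega((\nu/\log\nu)^{1/3})}-A-1$. This exceeds $2^{A^\kappa}$ for a small enough $\kappa$ and all large $\nu$. ∎

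### 4.3 Nondecreasing exploitation patterns

The results above hold in particular for constant recruitment. In that case the descending part of the exploitation pattern is essential. Without it, a short horizon certifies viability, up to a small loss in the catch.

**Proposition 3.** *Suppose that $\alpha=0$ and $F_1\le\dots\le F_A$. Let $\Lambda=\sum_aw_aF_a$, $0<y\le\Lambda$ and $0<\varepsilon<1$. If, starting from $N$, a yield at least $y$ can be obtained in each of the years $0,\dots,T$, where*
$$T\ge\frac A\varepsilon\Bigl(4+\ln\frac\Lambda y\Bigr),$$
*then $y^*(N)\ge(1-\varepsilon)y$.*

*Proof.* Put $\theta=1-\varepsilon$, and let $\lambda(\cdot)$ be such an effort sequence. For $A\le t\le T$, let $m(t)$ and $\mu(t)$ be the least and the greatest of the averages $\frac1h\sum_{j=1}^h\lambda(t-j)$, for $1\le h\le A$. In these years,
$$N_a(t)=p^{a-1}\exp\Bigl(-\sum_{j=1}^{a-1}F_{a-j}\lambda(t-j)\Bigr).$$
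The coefficients $F_{a-j}$ are nonnegative and nonincreasing in $j$. Summation by parts therefore gives
$$\overline N(\mu(t))\le N(t)\le\overline N(m(t)).\tag{14}$$

Let $T_1=\lceil2A/\varepsilon\rceil$. Over $A\le t\le T_1$, let $\mu_*=\mu(\tau)$ be the minimum of $\mu$, and let $m_*=m(\tau')$ be the maximum of $m$. Starting from $T_1$, step backwards along intervals of average at least $\mu_*$ and length at most $A$, until reaching $[A,2A)$. Do the same with intervals of average at most $m_*$, until reaching $[0,A)$. This shows that
$$(T_1-2A)\,\mu_*\le\sum_{A\le t<T_1}\lambda(t)\le T_1m_*,$$
so that $\theta\mu_*\le m_*$. Also $y\le\Lambda\lambda(t)$ for $A\le t\le T$, and hence $m_*\ge m(2A)\ge y/\Lambda$.

We claim that $\overline Y(u)\ge\theta y$ for some $u\in[m_*,1]$. Suppose not. If $m(t)\ge u\ge m_*$, then $\lambda(t)>u/\theta$. Otherwise, (14) and the concavity of $c$ would give a yield at most $\overline Y(u)/\theta<y$. It follows that $m(t+1)\ge u$. Repeating this for $A$ years gives $m(t+A)\ge u/\theta$. Hence
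$$m(\tau'+jA)\ge\theta^{-j}m_*\ge e^{\varepsilon j}y/\Lambda\qquad\text{whenever }\tau'+jA\le T.$$
The bound on $T$ allows $j=\lfloor\varepsilon^{-1}\ln(\Lambda/y)\rfloor+1$, for which the right side exceeds 1. This is impossible, and the claim follows.

With such a $u$, use the efforts $\theta\lambda(t)$ before year $\tau$, and the effort $u$ from then on. Before $\tau$, the yields are at least $\theta y$, by monotonicity and the concavity of $c$. By (14) applied to the new efforts, the state in year $\tau$ is at least $\overline N(\theta\mu_*)\ge\overline N(u)$. All later yields are thus at least $\overline Y(u)\ge\theta y$. ∎

**Corollary 3.** *If $\alpha=0$ and $F$ is nondecreasing, one can distinguish $y^*(N)\ge y$ from $y^*(N)<(1-\varepsilon)^2y$ in time polynomial in $1/\varepsilon$ and the input length.*

*Proof.* Since $y^*\le\Lambda$, we may assume $0<y\le\Lambda$. Each year, either certify that full effort yields less than $y$ and stop, or find by bisection a dyadic effort whose yield lies in $[(1-\varepsilon)y,y]$. This takes polynomial time, because the yield is an explicit function of $N$ and the past efforts, with Lipschitz constant $\Lambda\max\{1,\max_aN_a\}$ in the current effort.

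Suppose that some effort sequence sustains $y$. By induction, the efforts we choose never exceed those of that sequence, since our stock is at least as large and a positive yield is strictly increasing in the effort. The procedure then never stops. Conversely, if it does not stop within the horizon given by Proposition 3 for the yield $(1-\varepsilon)y$, then $y^*(N)\ge(1-\varepsilon)^2y$. ∎

## 5 Conclusion

The estimates of De Lara, Gajardo and Ramírez use only two extreme efforts. We have shown that, over regular monospecies fisheries, they are nevertheless the best available in the worst case. Either one may be exact while the other is off by a factor $8^A$, and telling which is PSPACE-hard. Rough descriptions of the kernel by monotone operations may have size exponential in a power of $A$.

These results concern a growing number of age classes and parameters of very different magnitudes. They do not say that any particular assessed stock is hard to analyze. They do show that monotonicity, the contraction condition and the usual shapes of weights and selectivity are not enough to guarantee efficient and accurate estimates.

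Constant recruitment together with a nondecreasing exploitation pattern is enough. We do not know whether Corollary 3 extends to Beverton–Holt recruitment with $\alpha>0$.

## References

Alavi A, Zamani M, Jafarpour S (2026) Scalable neural safety certification via monotonicity. arXiv:2611.11119

Aubin JP (1991) Viability theory. Birkhäuser, Boston

Blondel VD, Tsitsiklis JN (2000) A survey of computational complexity results in systems and control. Automatica 36:1249–1274

Bose RC, Chowla S (1962) Theorems in the additive theory of numbers. Comment Math Helv 37:141–147

Cosnard M, Tchuente M, Tindo G (1992) Sequences generated by neuronal automata with memory. Complex Systems 6:13–20

De Lara M, Doyen L, Guilbaud T, Rochet MJ (2007) Monotonicity properties for the viable control of discrete-time systems. Systems Control Lett 56:296–302

De Lara M, Gajardo P, Ramírez H (2009) Viable harvest of monotone bioeconomic models. arXiv:0906.4842. See also: Viable states for monotone harvest models, Systems Control Lett 60 (2011)

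Gajardo P, Hermosilla C, Picarelli A (2021) On the set of robust sustainable thresholds. Nat Resour Model, doi:10.1111/nrm.12334

Goles E, Montealegre P, Salo V, Törmä I (2016) PSPACE-completeness of majority automata networks. Theoret Comput Sci 609:118–128. arXiv:1501.03992

Mikulincer D, Reichman D (2022) Size and depth of monotone neural networks: interpolation and approximation. arXiv:2207.05275

Pudlák P (1997) Lower bounds for resolution and cutting plane proofs and monotone computations. J Symbolic Logic 62:981–998

Sadraddini S, Belta C (2016) Safety control of monotone systems with bounded uncertainties. arXiv:1603.07419

Saint-Pierre P (1994) Approximation of the viability kernel. Appl Math Optim 29:187–209

Saoud A, Arcak M (2024) Characterization, verification and computation of robust controlled invariants for monotone dynamical systems. Math Control Signals Systems 36:71–100

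Sonmez Y, Khaled M, Zamani M, Arcak M (2026) Real-time synthesis of robust controlled invariant sets for monotone systems. arXiv:2609.14115

Villanueva ME, Houska B (2026) Verifying control invariance of H-polytopes is coNP-complete. arXiv:2610.36773
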